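\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbb I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Training Time of Two-layer Max-Pooling Convolutional Neural Networks: How Noise Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A max-pooled filter sees a pattern only when that pattern wins the pooling, so noise in the competing patches is usually treated as an obstacle. We show that in the key-pattern model of Yu, Zhang and Zhu such noise accelerates stochastic gradient descent (SGD), and we determine by how much. For inputs with $k$ patches of dimension $d$ and noise level $\epsilon$, put $\nu=d\epsilon^2/3$. For large $k$ and $d$, a filter needs $\exp(k^{1/(1+\nu)+o(1)})$ steps to learn the key pattern, and the logarithm of this time has an explicit Weibull limit law. The time becomes polynomial at the sharp threshold $\epsilon=\sqrt{3\log k/(d\log\log k)}$, although gradient descent on the population loss stays exponentially slow. The exponent comes from the law of the iterated logarithm. When the other patches are uniform on the sphere, the logarithm of the training time is asymptotically $\sqrt{8k/\log k}$ times a Rayleigh variable. We also prove convergence for every $\epsilon<1$, where the earlier guarantee required $\epsilon<2^{-2k-1}$.
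\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) learn to recognize small objects in large images without being told where the objects are. How long the search for the object takes, and how this depends on the background, is poorly understood even for two layers.

Yu, Zhang and Zhu \cite{yzz} introduced a model in which this can be studied. One of the $k$ patches of an input is a \emph{key pattern} that determines the label. The other patches, the \emph{non-key patterns}, are random and orthogonal to it up to a noise of size $\epsilon$. They proved that SGD aligns the filters of a two-layer max-pooling CNN with the key pattern. Their bound on the number of steps is exponential in $k$. They handle the noise as an error term, which requires $\epsilon<2^{-2k-1}$.

In this work we ask whether the noise is harmful at all: \emph{how does the training time depend on $\epsilon$?} We find that, for large $k$, more noise makes training faster. With $\nu=d\epsilon^2/3$, the time is $\exp(k^{1/(1+\nu)+o(1)})$. Thus a noise of vanishing size takes it from exponential, through every stretched exponential, down to polynomial. We obtain the limit law of its logarithm with the exact constant, and we locate the threshold for polynomial time.

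A heuristic explains the exponent. At first the key pattern almost never wins the pooling, and the filter performs a random walk. Let $z/\sqrt d$ be its cosine with the key pattern. The key pattern wins with probability roughly $\exp(-ke^{-z^2/2})$. At time $t$, this signal overcomes the random walk once it exceeds about $t^{-1/2}$. Meanwhile the noise makes $z$ fluctuate, and by the law of the iterated logarithm its record value up to time $t$ is about $\sqrt{2\nu\log\log t}$. Learning therefore starts when
\[
k(\log t)^{-\nu}\approx\log t .
\]
To prove this we follow the discrete dynamics over a stretched-exponential horizon, with a relative error below $1/\log k$.

\subsection{Related Works}

\textbf{Learning dynamics of CNNs on patch data.} We take the model, and the splitting of a filter into components parallel and perpendicular to the key pattern, from \cite{yzz}. Brutzkus and Globerson \cite{bg} analyze layerwise training of max-pooling networks on finitely many orthogonal patterns. They use enough filters that some already prefer the key pattern at initialization. Pooling by summation is studied in \cite{karp,cao,xc}, where the background noise is something that the signal must overcome. We know of no earlier result that determines how the training time of a max-pooling network depends on the noise level.

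\textbf{SGD on flat landscapes.} The search phase of online SGD is analyzed in \cite{bgj} through the polynomial order of the population gradient. In the models of \cite{arn}, gradient noise has little effect on the escape time. The closest work in method is by Barzilai and Shamir \cite{bs}. For multi-index models, they compare unnormalized SGD with a random walk and derive lower bounds from an alignment bound of order $\sqrt{\log(Td)/d}$ over $T$ steps. In our model the signal is of constant order at alignment $O(\sqrt{\log k/d})$, so a bound of that form cannot go past $T=k^{O(1)}$. We work on the iterated-logarithm scale, and we also show that the fluctuations eventually cause learning.

\textbf{Benefits of variance.} Input variance along the target direction helps in single-index models \cite{mh,braun}, where it strengthens the population signal. Here population gradient descent stays exponentially slow (Theorem~\ref{gd}). That small batches can beat population gradients is known for specially constructed networks \cite{abbe}.

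\textbf{Extremes of normalized random walks.} Passing from normalized sums to the Ornstein--Uhlenbeck process is the method of Darling and Erd\H{o}s \cite{de}. We combine it with Skorokhod embedding, in the manner of Strassen \cite{strassen}, and with the theorem of Pickands \cite{pickands,llr}.

\section{Problem Setup}

\subsection{Data Distribution and Network Architecture}

\paragraph{Binary classification task} An input $x=(x_1,\dots,x_k)$ has $k\ge2$ patches in $\mathbb R^d$, where $d\ge3$. Fix a unit vector $p$. We use the noisy distribution of \cite{yzz} with key patterns $\pm p$, which is the case treated in their Theorem~2.

\begin{definition}
\textbf{(The $\epsilon$-Noisy Distribution $\D_\epsilon$)} Let $0\le\epsilon<1$.

(1) The label $y$ is uniform on $\{-1,1\}$, and one patch of $x$ equals $yp$.

(2) The other $k-1$ patches are independent copies of $Y=\xi p+X'+X''$, independent of $y$. Here $\xi$ is uniform on $[-\epsilon,\epsilon]$, $X'$ is uniform on the unit sphere of $p^\perp$, and $X''$ has a rotation-invariant law on the ball of radius $\epsilon$ in $p^\perp$. These three variables are independent.
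\end{definition}

The normalized noise variance along the key pattern is
\[
\nu=d\,E\ip Yp^2=d\epsilon^2/3 .
\]

\paragraph{CNN architecture} The network has $h$ filters and fixed output weights $a_i\in\{-1,1\}$:
\[
F(x)=\sum_{i=1}^ha_if(x;w_i),\qquad f(x;w)=\max\{0,\ip{x_1}w,\dots,\ip{x_k}w\}.
\]
Its accuracy is $P\{yF(x)>0\}$ on a fresh example. The position of the key pattern does not affect $F$.

\subsection{Learning Process}

As in \cite{yzz}, the filters start uniformly on the unit sphere, and SGD is applied to the loss $-yF(x)$ with one fresh example $(x,y)$ per step:
\[
w_i^{(t+1)}=w_i^{(t)}+\eta\,a_iy\,x_{j^*}\I\{f(x;w_i^{(t)})>0\},\qquad j^*=\arg\max_j\ip{x_j}{w_i^{(t)}}.
\]

\begin{definition}
\textbf{(Training Time)} The training time $\tau$ of filter $i$ is the least $t$ such that the angle between $w_i^{(t')}$ and $a_ip$ is at most $\pi/4$ for all $t'\ge t$.
\end{definition}

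The law of $\tau$ does not depend on $i$ or $h$. Any fixed angle in $(0,\pi/2)$ gives the same results. Except for Theorem~\ref{all}, our statements concern the following limit, and ``w.h.p.'' means with probability tending to one.

\begin{assumption}\label{as}
The number of patches $k$ tends to infinity, $d$ grows faster than every fixed power of $\log k$, $k^{-O(1)}\le\eta\le1/d$, and $0\le\epsilon\le1/2$.
\end{assumption}

\section{Main Results}

We first show that the noise does not prevent learning. We then determine the training time of a filter and transfer the result to the accuracy of the network. All proofs are in the Appendix.

\subsection{Convergence at Every Noise Level}

\begin{theorem}\label{all}
(\textbf{Learning with Arbitrary Noise}) Fix $k$, $d$, $\eta>0$ and $0\le\epsilon<1$. Let $h_\pm$ be the number of $i$ with $a_i=\pm1$. Almost surely:

(1) $w_i^{(t)}/(\eta t)\to\mu a_ip$, where $\mu=\frac12(1-E\max\{0,\xi_1,\dots,\xi_{k-1}\})>0$ and the $\xi_j$ are independent copies of $\xi$;

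(2) if $\epsilon\max\{h_+,h_-\}<\min\{h_+,h_-\}$, the accuracy over $\D_\epsilon$ equals $1$ for all large $t$.
\end{theorem}

Proposition~1 of \cite{yzz} shows that $\D_\epsilon$ is not linearly separable when $\epsilon\ge2/(k-1)$, while their convergence theorem needs $\epsilon<2^{-2k-1}$. These two ranges are disjoint. Theorem~\ref{all} covers the non-separable range.

\subsection{The Training Time of a Filter}

Define
\[
\beta=\frac1{1+\nu},\qquad c_\nu=2(2\pi)^{\frac12-\beta}(1-\beta)^{\beta-1}\nu^{-\beta/2},\qquad L=\frac{c_\nu\,k^\beta}{\sqrt{2\beta\log k}} .
\]

\begin{theorem}\label{main}
(\textbf{Limit Law of the Training Time}) Under Assumption~\ref{as}, suppose that $\liminf\nu>0$ and $\nu=o(\log k)$. Then for every $x>0$,
\[
P\{\log(\eta^2\tau)>xL\}=\exp\bigl(-x^{1+1/\nu}\bigr)+o(1).
\]
\end{theorem}

For fixed $\nu$, the order of $\log\tau$ is therefore $k^{1/(1+\nu)}/\sqrt{\log k}$. Even this logarithm does not concentrate, so the times of two independent runs differ by a random power. The next theorem treats the remaining noise levels.

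\begin{theorem}\label{thr}
(\textbf{Threshold for Polynomial Time}) Under Assumption~\ref{as}, fix $\delta\in(0,1)$.

(1) If $\nu\to0$, then $k^{1-\delta}\le\log\tau\le3k$ w.h.p.

(2) If $\liminf\nu/\log k>0$, then $\eta^2\tau$ is bounded in probability.

(3) Let
\[
\epsilon_c=\sqrt{\frac{3\log k}{d\log\log k}} .
\]
If $\epsilon\ge(1+\delta)\epsilon_c$, then $\tau\le\eta^{-2}k^{o(1)}$ w.h.p. If $\epsilon\le(1-\delta)\epsilon_c$, then $\tau\ge k^{\omega(1)}$ w.h.p.
\end{theorem}

\subsection{The Accuracy of the Network}

\begin{theorem}\label{acc}
(\textbf{From Chance to Perfect Accuracy}) In the setting of Theorem~\ref{main}, let $h$ be fixed and let both signs occur among the $a_i$. Fix $x>0$.

(1) With probability at least $1-hx^{1+1/\nu}-o(1)$, the accuracy is at most $\frac12+hk^{-2}$ at all times $t\le\eta^{-2}e^{xL}$.

(2) With probability at least $1-h\exp(-x^{1+1/\nu})-o(1)$, the accuracy is $1$ at all times $t\ge\eta^{-2}e^{xL}$.
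\end{theorem}

For example, take $d=k$ and $\eta=1/k$. With $\epsilon=\sqrt{3/k}$, the network stays at chance level for $\exp(k^{1/2+o(1)})$ steps. With $\epsilon=2\epsilon_c$, it classifies perfectly after $k^{2+o(1)}$ steps.

\section{Extensions: Isotropic Non-key Patterns and Population Gradients}

\subsection{Other Distributions of Non-key Patterns}

The limit law depends on the background only through $\nu$, within the following class.

\begin{definition}\label{reg}
(\textbf{Regular Background}) A sequence of laws of $Y=\xi p+\varrho\Theta$ is regular if

(1) $\Theta$ is uniform on the unit sphere of $p^\perp$ and independent of $(\xi,\varrho)$;

(2) $|\xi|\le1$, $0<\varrho\le2$, and $(\xi,\varrho)$ has the same law as $(-\xi,\varrho)$;

(3) $P\{\max(|\xi|,|\varrho-1|)>(\log k)/\sqrt d\}\le k^{-\omega(1)}$.
\end{definition}

\begin{theorem}\label{iso}
(\textbf{Regular and Isotropic Backgrounds}) Theorem~\ref{main} holds for i.i.d.\ non-key patterns from any regular background, with $\nu=dE\xi^2$. In particular, if they are uniform on the unit sphere of $\mathbb R^d$, then for every $x>0$,
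\[
P\Bigl\{\log\tau>x\sqrt{8k/\log k}\Bigr\}\to e^{-x^2}.
\]
\end{theorem}

So making the background exactly orthogonal to the signal, a common simplification, changes the answer from $\exp(k^{1/2+o(1)})$ to $\exp(k^{1+o(1)})$.

\subsection{Training with Population Gradients}

\begin{theorem}\label{gd}
(\textbf{No Acceleration without Sampling}) Under Assumption~\ref{as}, replace each update by its expectation over $\D_\epsilon$. For every $\delta>0$ there is $c>0$ such that $P\{\tau\ge e^{ck}\}\ge1-\delta$ for all large $k$.
\end{theorem}

Above the threshold $\epsilon_c$, SGD is thus exponentially faster than population gradient descent with the same network, initialization and learning rate.

\section{Conclusion \& Future Work}

In the key-pattern model, a max-pooled filter learns when a rare fluctuation carries it close enough to the key pattern. Noise in the non-key patterns drives these fluctuations, and its variance sets the exponent of the training time.

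Our proofs use the linear loss and fixed output weights of \cite{yzz}, which make each filter a Markov chain. We do not know whether the same exponent holds for the logistic loss or for joint training. Weight decay is another natural case to study, since it would stop the growth of the norm that is responsible for the iterated logarithm.

\begin{thebibliography}{99}
\bibitem{abbe} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
\bibitem{at} R.~Adler and J.~Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{arn} L.~Arnaboldi, F.~Krzakala, B.~Loureiro and L.~Stephan. Escaping mediocrity: how two-layer networks learn hard generalized linear models with SGD. arXiv:2305.18502, 2023.
\bibitem{bs} D.~Barzilai and O.~Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
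\bibitem{bgj} G.~Ben Arous, R.~Gheissari and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR} 22, 2021.
\bibitem{braun} G.~Braun, M.~Ha Quang and M.~Imaizumi. Learning a single index model from anisotropic data with vanilla stochastic gradient descent. arXiv:2503.23642, 2025.
\bibitem{bg} A.~Brutzkus and A.~Globerson. An optimization and generalization analysis for max-pooling networks. \emph{UAI}, 2021.
\bibitem{cao} Y.~Cao, Z.~Chen, M.~Belkin and Q.~Gu. Benign overfitting in two-layer convolutional neural networks. \emph{NeurIPS}, 2022.
\bibitem{de} D.~Darling and P.~Erd\H{o}s. A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 1956.
\bibitem{freedman} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{karp} S.~Karp, E.~Winston, Y.~Li and A.~Singh. Local signal adaptivity: provable feature learning in neural networks beyond kernels. \emph{NeurIPS}, 2021.
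\bibitem{llr} M.~Leadbetter, G.~Lindgren and H.~Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.
\bibitem{mh} A.~Mousavi-Hosseini, D.~Wu, T.~Suzuki and M.~Erdogdu. Gradient-based feature learning under structured data. arXiv:2309.03843, 2023.
\bibitem{pickands} J.~Pickands III. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145, 1969.
\bibitem{strassen} V.~Strassen. Almost sure behavior of sums of independent random variables and martingales. \emph{Proc. Fifth Berkeley Symposium}, 1967.
\bibitem{xc} W.~Xiang and S.~Chakraborty. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304, 2026.
\bibitem{yzz} B.~Yu, J.~Zhang and Z.~Zhu. On the learning dynamics of two-layer nonlinear convolutional neural networks. arXiv:1905.10157, 2019.
\end{thebibliography}

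\section*{Appendix}

\subsection*{Notations}

We write $\ell=\log k$ and $m=k-1$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The symbol $O_P$ denotes boundedness in probability, and $\tilde O$ hides fixed powers of $\ell$. Under Assumption~\ref{as}, $\tilde O(d^{-1/2})$ is smaller than every power of $1/\ell$. Also, a quantity $k^{-\omega(1)}$ remains so after multiplication by fixed powers of $k$, $d$ and $1/\eta$.

\paragraph{The dynamics of one filter} Replacing $(p,y)$ by $(a_ip,a_iy)$, we may take $a_i=1$. We shift time by $n_0=\eta^{-2}$, so that $n=n_0+t$. All sums over time start at $n_0$. Write
\[
v_n=w_i^{(t)}/\eta=A_np+V_n,\qquad V_n\perp p,\qquad R_n=\|V_n\|,\qquad Z_n=\sqrt d\,A_n/R_n .
\]
Then $A_{n_0}^2+R_{n_0}^2=n_0$ and $EA_{n_0}^2=n_0/d$. Let $\F_n$ be the history up to $v_n$, and let $P_n$ and $E_n$ denote conditioning on it.

Every background that we use satisfies parts (1) and (2) of Definition~\ref{reg}. Given the data, $v_n-v_{n_0}$ lies in a finite set. Hence almost surely $A_n\ne0$ and $V_n\ne0$, and the pooling has no ties.

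Let $y_n$ and $Y_1,\dots,Y_m$ be the label and the non-key patterns used at step $n$. Put $H_n=\max_j\ip{Y_j}{v_n}$. Let $G_n$ be the maximizing $Y_j$ if $H_n>0$, and $0$ otherwise, and put $\gamma_n=\ip{G_n}p$. A \emph{key update} is the event
\[
K_n=\{y_nA_n>0,\ H_n<|A_n|\}.
\]
The update rule becomes
\begin{equation}\label{step}
v_{n+1}-v_n=y_nG_n+\I_{K_n}(p-y_nG_n).
\end{equation}
The sign $y_n$ is independent of $\F_n$ and of the $Y_j$, and $Y$ is symmetric. Therefore
\[
P_n(K_n)=q_n/2,\qquad\text{where}\quad q_n=P_n\{\ip Y{v_n}<|A_n|\}^m\ge2^{-m}.
\]
Projecting \eqref{step} onto $p$ and $p^\perp$ gives
\begin{gather}
A_n=A_{n_0}+M_n+D_n,\qquad M_n=\sum_{j<n}y_j\gamma_j,\qquad D_n=\sum_{j<n}\I_{K_j}(1-y_j\gamma_j),\label{A}\\
R_{n+1}^2-R_n^2=(1-\I_{K_n})\,\Xi_n,\qquad\Xi_n=2y_n\ip{V_n}{G_n}+\|G_n-\gamma_np\|^2.\label{R}
\end{gather}
Here $M$ is a martingale and $D$ is nondecreasing. In one step, $A$ moves by at most $1$ and $R$ by at most $2$. Let $J_n=\sum_{j<n}\I_{K_j}$ count the key updates.

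Put $\Gamma_n=\max_j|\ip{Y_j}{V_n}|/R_n$ and $\kappa=4\sqrt{\ell/d}$. The usual bound on spherical caps gives the first inequality below. The other two follow from it when $k$ and $d$ are large:
\begin{equation}\label{cap}
P_n\{\Gamma_n>z\}\le2ke^{-(d-1)z^2/8},\qquad P_n\{\Gamma_n>\kappa\}=o(1),\qquad E_n\Gamma_n^2\le\kappa^2 .
\end{equation}
Finally, define the escape time and the horizon by
\[
S=\min\{n:A_n\ge20\kappa\sqrt n\},\qquad N=n_0e^{2k}.
\]
The interval $[n_0,N]$ is covered by $O(k)$ \emph{scales} $n_i=2^in_0$.

\paragraph{Standard facts} In (F1) and (F2), $X$ is a martingale starting at $0$.

(F1) \cite{freedman} If the increments are bounded by $B$ and their conditional variances sum to at most $\sigma^2$, then $P\{\max_j|X_j|\ge z\}\le2\exp(-z^2/(2\sigma^2+2Bz))$.

(F2) If each increment lies in a predictable interval of length $4$, then $P\{\exists j:X_j\ge z+z'j\}\le e^{-zz'/2}$ for $z,z'>0$. Indeed, $\exp(z'(X_j-z'j)/2)$ is a supermartingale by Hoeffding's lemma.

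(F3) (Borell--TIS, \cite[Section 2.1]{at}) Consider a continuous centered Gaussian field on a compact set, with variance at most $\sigma^2$. Its supremum exceeds the expected supremum by $z$ with probability at most $e^{-z^2/(2\sigma^2)}$.

(F4) (\cite{pickands}, \cite[Section 12.3]{llr}) Let $U$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|s-s'|/2}$. If $u\to\infty$ and $\frac12Tu\phi(u)\to\theta\in(0,\infty)$, then $P\{\max_{[0,T]}U<u\}\to e^{-\theta}$.

\subsection*{Proofs for Section 3}

\paragraph{Proof of Theorem~\ref{all}}

(a) \emph{The parallel component.} By \eqref{A},
\begin{equation}\label{drift}
E_n[A_{n+1}-A_n]\ge(1-\epsilon)q_n/2\ge(1-\epsilon)2^{-k}.
\end{equation}
The strong law for martingales with bounded increments gives $\liminf A_n/n>0$.

(b) \emph{The perpendicular component.} Suppose $A_n>0$. By \eqref{R},
\[
E_n[R_{n+1}^2-R_n^2]\le4-E_n\bigl[\ip{V_n}{G_n}\I\{H_n<A_n\}\bigr].
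\]
The variable $\ip Y{V_n}$ is symmetric, and $A_n\xi$ is uniform and independent of it. Given $\ip Y{v_n}=z>0$, the law of $\ip Y{V_n}$ is therefore its original law conditioned on $[z-\epsilon A_n,z+\epsilon A_n]$. This interval has a positive center, so the conditional mean is nonnegative. Conditioning on all the scores $\ip{Y_j}{v_n}$ now shows that the drift of $R_n^2$ is at most $4$.

Fix $n'$ and stop at the first $n\ge n'$ with $A_n<0$. By the maximal inequality, the stopped process $R_n^2$ exceeds $2^{3i/2}$ during $[n',2^i]$ with probability $O(2^{-i/2})$. By (a), almost surely there is an $n'$ for which the process is never stopped. The Borel--Cantelli lemma gives $R_n=O(n^{3/4})$.

(c) \emph{The limit.} Since $R_n/A_n\to0$, eventually $\epsilon A_n+2R_n<A_n$, and then $q_n=1$. Also $|\gamma_n-\max\{0,\xi_1,\dots,\xi_m\}|\le4R_n/A_n$. So the drift of $A_n$ tends to $\mu$, which proves (1).

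It follows that $F(x)/(\eta\mu t)\to h_+f(x;p)-h_-f(x;-p)$ uniformly on the support of $\D_\epsilon$. The limit is at least $h_+-\epsilon h_-$ when $y=1$, and at most $\epsilon h_+-h_-$ when $y=-1$. This proves (2). \qed

\medskip
From now on Assumption~\ref{as} holds and $k$ is large. When $\nu=o(\ell)$, the background of $\D_\epsilon$ is regular, because $|\xi|,|\varrho-1|\le\epsilon\le\ell/\sqrt d$. We prove Theorem~\ref{main} for all regular backgrounds, using five lemmas.

\begin{lemma}\label{lock}
(\textbf{After the Escape}) Suppose $kP\{|\xi|>1/2\}\to0$. On the event $\{S<\infty,\ R_S\le3\sqrt S\}$, with conditional probability $1-o(1)$ given $\F_S$,
\[
A_n\ge n/20\quad\text{and}\quad R_n\le3\kappa n\qquad\text{for all }n\ge2S.
\]
\end{lemma}

\begin{proof}
Suppose $A_n\ge3\kappa R_n$. With conditional probability $1-o(1)$, all $|\xi_j|\le1/2$ and $\Gamma_n\le\kappa$, so that $H_n\le A_n/2+\kappa R_n<A_n$. If moreover $y_n=1$, then $D$ increases by at least $1/2$. Hence the drift of $A$ is at least $1/5$ at such times.

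By (F2), except with probability $e^{-A_S/40}$, the martingale part of $A_{S+j}-A_S$ stays above $-A_S/2-j/10$ for all $j\ge0$. Induction on $j$ then gives
\[
A_{S+j}\ge A_S/2+j/10\ge3\kappa(3\sqrt S+2j)\ge3\kappa R_{S+j}.
\]
The first inequality yields the bound on $A_n$.

Next let $\rho_n=\sqrt{R_n^2+S}$ for $n\ge S$. Its increments lie in $[-2,2]$. By concavity and \eqref{R}, $\rho_{n+1}-\rho_n\le\Gamma_n+2/\sqrt S$, so its drift is at most $2\kappa$. By (F2), except with probability $e^{-\kappa^2S/2}$,
\[
\rho_{S+j}\le4\sqrt S+\kappa S+3\kappa j\le3\kappa(S+j)\qquad\text{for all }j\ge0.
\]
Both exceptional probabilities tend to $0$ uniformly, since $\kappa\sqrt S\ge\kappa/\eta\to\infty$.
\end{proof}

\begin{lemma}\label{one}
(\textbf{One Step}) For a regular background, the following hold uniformly on $\{|Z_n|\le\ell\}$.

(1) Let $\ell^{1/4}\le z\le2\sqrt\ell$. If $|Z_n|\le z$, then $-\log q_n\ge(1-o(1))k\bar\Phi(z)$. If $|Z_n|\ge z$, then $-\log q_n\le(1+o(1))k\bar\Phi(z)$.

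(2) $dE_n\gamma_n^2=\nu+\tilde O(d^{-1/2})$ and $d^2E_n\gamma_n^4=\tilde O(1)$.

(3) $E_n\Xi_n=1+\tilde O(d^{-1/2})$.
\end{lemma}

\begin{proof}
Write $\Theta_j=\mathbf g_j/\|\mathbf g_j\|$, where the $\mathbf g_j$ are standard Gaussian vectors in $p^\perp$, independent of the $(\xi_j,\varrho_j)$. Put $g_j=\ip{\mathbf g_j}{V_n}/R_n$. Call the step \emph{typical} if, for all $j$,
\[
|g_j|\le\ell,\qquad\bigl|\|\mathbf g_j\|-\sqrt d\bigr|\le\ell,\qquad\max(|\xi_j|,|\varrho_j-1|)\le\ell/\sqrt d .
\]
This fails with probability $k^{-\omega(1)}$. In a typical step, the normalized score
\[
\sqrt d\,\ip{Y_j}{v_n}/R_n=Z_n\xi_j+g_j\varrho_j\sqrt d/\|\mathbf g_j\|
\]
differs from $g_j$ by at most $\zeta=4\ell^2/\sqrt d$.

In the range of (1), $\bar\Phi(z\pm\zeta)\sim\bar\Phi(z)$ and $k^{-3}\le\bar\Phi(z)=o(1)$. So one normalized score exceeds $z$ with probability $(1+o(1))\bar\Phi(z)$. Part (1) follows by monotonicity of this tail in $z$.

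Let $j^\circ$ maximize $g_j$. It is independent of the $\xi_j$, so $E_n\xi_{j^\circ}^2=\nu/d$. In a typical step $\gamma_n=\xi_{j^\circ}$, unless $H_n\le0$ or the two largest $g_j$ are within $2\zeta$ of each other. The first exception has probability $2^{-m}$. For the second, condition on the second largest value being $z\le\ell$. The largest is then a normal variable conditioned to exceed $z$, and its density is at most $\ell+1$. Hence
\[
|E_n\gamma_n^2-\nu/d|\le\frac{\ell^2}d\bigl(2^{-m}+2\zeta(\ell+1)\bigr)+k^{-\omega(1)}.
\]
Finally, in a typical step with $H_n>0$, both $|\gamma_n|$ and $\bigl|\|G_n-\gamma_np\|-1\bigr|$ are at most $\ell/\sqrt d$. This gives the fourth moment bound and (3).
\end{proof}

\begin{lemma}\label{plat}
(\textbf{Before the Escape}) Take a regular background with $\nu=o(\ell)$, and put $\bar\nu=\nu+\ell^{-1/2}$. W.h.p., for all $n\le\min(S,N)$,
\[
|R_n^2/n-1|\le\ell^{-2},\qquad|A_{n_0}+M_n|\le10\sqrt{\bar\nu\ell n/d},\qquad J_n\le\ell\sqrt{n/d},\qquad|Z_n|\le\ell .
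\]
\end{lemma}

\begin{proof}
Let $S^\circ$ be the first $n$ with $n\ge S$, $|Z_n|>\ell$ or $R_n^2>2n$. We prove the four bounds for $n\le\min(S^\circ,N)$. They then rule out $S^\circ<S$ with $S^\circ\le N$, and the lemma follows. All martingales below are stopped at $S^\circ$.

(a) \emph{The parallel component.} W.h.p.\ $S>n_0$ and $|A_{n_0}|\le\sqrt{\bar\nu\ell n_0/d}$. By Lemma~\ref{one}(2), we can apply (F1) to $M$ up to time $n_i$, with $\sigma^2=\bar\nu n_i/d$, $B=1$ and $z=5\sigma\sqrt\ell$. Since $n_0\ge d^2$, we have $z\le\sigma^2$, so the failure probability is at most $2k^{-6}$. A union bound over the scales gives the second claim.

By \eqref{A} and the definition of $S$, we have $A_{n_0}+M_n\le A_n\le20\kappa\sqrt n+1$. Hence
\begin{equation}\label{small}
|A_n|+D_n=o(\ell\sqrt{n/d}).
\end{equation}

(b) \emph{The number of key updates.} Call a key update bad if $|\gamma_n|>1/2$. Since $q_n^{1/m}\ge1/2$,
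\[
P_n(K_n\cap\{|\gamma_n|>1/2\})\le\tfrac m2P\{|\xi|>1/2\}\,q_n^{(m-1)/m}\le k^{-\omega(1)}P_n(K_n).
\]
So the $r$-th key update exists and is bad with probability $k^{-\omega(1)}$, uniformly in $r$. By Markov's inequality, w.h.p.\ there are fewer than $2^i/4$ bad updates among the first $2^i$ key updates, for every $0\le i\le\log_2N+1$. Then at most half of the first $J_n$ are bad. Each of the others adds at least $1/2$ to $D$. Thus $J_n\le4D_n$, and \eqref{small} gives the third claim.

(c) \emph{The perpendicular component.} For $j<S^\circ$ we have $|\Xi_j|=O(\sqrt j)$, and $E_j\Xi_j^2=O(\kappa^2j)$ by \eqref{cap}. By (F1), the sums of $\Xi_j-E_j\Xi_j$ leave $[-\ell^{-3}n_i,\ell^{-3}n_i]$ by time $n_i$ with probability at most
\[
2\exp\bigl(-c\ell^{-6}/(\kappa^2+\eta)\bigr)=k^{-\omega(1)},
\]
where $c>0$ is absolute. With Lemma~\ref{one}(3), w.h.p.\ $\sum_{j<n}\Xi_j=n-n_0+O(\ell^{-3}n)$ for all $n$ under consideration.

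On $K_j$ we have $0\le\ip{v_j}{G_j}<|A_j|$. Hence $|\ip{V_j}{G_j}|\le2|A_j|$ and $|\Xi_j|\le4|A_j|+4$. By \eqref{small} and (b), $\sum_{j<n}\I_{K_j}|\Xi_j|=\tilde O(n/d)$. Also $R_{n_0}^2=n_0(1+\tilde O(1/d))$. Summing \eqref{R} gives the first claim. The fourth follows from the first and \eqref{small}.
\end{proof}

While $|Z_n|\le\ell$, the angle between $v_n$ and $p$ is $\pi/2+o(1)$. Under the conclusion of Lemma~\ref{lock}, it is at most $60\kappa=o(1)$. So in the setting of Lemma~\ref{plat}, w.h.p.
\begin{equation}\label{tauS}
n_0+\tau\ge\min(S,N),\qquad\text{and}\qquad n_0+\tau\le2S+1\ \text{ if }S\le N.
\end{equation}

We now pass to logarithmic time. Put
\[
s_n=\log(n/n_0),\qquad\alpha_n=A_n\sqrt{d/(\nu n)},\qquad\hat D_n=D_n\sqrt{d/(\nu n)}\ge0.
\]

\begin{lemma}\label{embed}
(\textbf{Brownian Embedding}) Take a regular background with $\liminf\nu>0$ and $\nu=o(\ell)$. The filter can be constructed together with a standard Brownian motion $W$ so that the following holds. The process $U(s)=W(n_0e^s)/\sqrt{n_0e^s}$ is the process of (F4), and w.h.p.
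\begin{align}
|W(r')-W(r)|&\le\ell^{-2}\sqrt r&&\text{for }n_0\le r\le N,\ |r'-r|\le\ell^{-7}r,\label{mod}\\
\alpha_n&=U(s_n)+\chi e^{-s_n/2}+\hat D_n+O(\ell^{-2})&&\text{for }n\le\min(S,N),\label{rep}
\end{align}
where $\chi=\alpha_{n_0}-U(0)=O_P(1)$.
\end{lemma}

\begin{proof}
Take $W$ independent of the initialization and of the non-key patterns. The covariance of $U$ is $e^{-|s-s'|/2}$. For \eqref{mod}, cover the range by $O(k\ell^7)$ intervals of relative length $O(\ell^{-7})$. The reflection principle bounds the failure probability on each by $e^{-c\ell^3}$.

Set $T_{n_0}=n_0$. At step $n$, first draw the non-key patterns, which determine $\gamma_n$. Let $T_{n+1}$ be the first time $r\ge T_n$ with $|W(r)-W(T_n)|=\sqrt{d/\nu}\,|\gamma_n|$. Define $y_n$ by
\[
W(T_{n+1})-W(T_n)=\sqrt{d/\nu}\,y_n\gamma_n,
\]
using an independent coin if $\gamma_n=0$. Then $y_n$ is a fair sign, independent of the patterns and of the past. So the filter has the correct law, and $\sqrt{d/\nu}\,M_n=W(T_n)-W(n_0)$.

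The increment $T_{n+1}-T_n$ is $d\gamma_n^2/\nu$ times an independent Brownian exit time from $[-1,1]$. By Lemma~\ref{one}(2), while $|Z_n|\le\ell$ it has conditional mean $1+\tilde O(d^{-1/2})$ and conditional variance $\tilde O(1)$. By Doob's inequality, the stopped martingale part of $T_n$ exceeds $\ell^{-8}n_i$ in absolute value by time $n_i$ with probability $\tilde O(1/n_i)$. These probabilities sum to $o(1)$. With Lemma~\ref{plat}, w.h.p.\ $|T_n-n|\le\ell^{-7}n$ for all $n\le\min(S,N)$. Now \eqref{rep} follows from \eqref{A} and \eqref{mod}.
\end{proof}

\begin{lemma}\label{ou}
(\textbf{Extremes}) Suppose $1/\nu\to\lambda\in[0,\infty)$ and $\nu=o(\ell)$. Define $b$ by $2k\bar\Phi(b)=L$, and put $u=b/\sqrt\nu$.

(1) We have $b^2\sim2(1-\beta)\ell$, $u^2\sim2\beta\ell\to\infty$ and $\frac12Lu\phi(u)\to1+\lambda$. Moreover $L=o(k)$, $L/u^2\to\infty$ and $\nu L/\ell\to\infty$.

(2) For fixed $x>0$, w.h.p.
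\[
\max_{[0,u]}|U|\le u/2,\qquad\max_{[0,xL]}|U|\le1.01u,\qquad\max_{\substack{s,s'\in[0,xL]\\|s-s'|\le u}}\bigl(U(s)-U(s')\bigr)\le1.9u .
\]

(3) For every continuous function $g$ on $[x',x]$, where $0\le x'<x$,
\[
P\Bigl\{U(s)<u+\frac{g(s/L)}u\text{ for all }s\in[x'L,xL]\Bigr\}\to\exp\Bigl(-(1+\lambda)\int_{x'}^xe^{-g(z)}\,dz\Bigr).
\]
\end{lemma}

\begin{proof}
(1) The numbers $c_\nu$ and $1-\beta$ stay between positive constants, and $\beta\ell\to\infty$. So $\log(k/L)=(1-\beta)\ell+O(\log\ell)$. This gives $L=o(k)$ and the asymptotics of $b$. Those of $u$ follow from $(1-\beta)/\nu=\beta$.

Hence $Lu\sim c_\nu k^\beta$, and Mills' ratio gives $e^{-b^2/2}\sim\sqrt{2\pi\nu}\,(c_\nu/2)k^{\beta-1}$. Raising this to the bounded power $1/\nu$ gives $e^{-u^2/2}$. The powers of $k$ then cancel, and
\[
\tfrac12Lu\phi(u)\sim(c_\nu/2)^{1+1/\nu}(2\pi)^{(1/\nu-1)/2}\nu^{1/(2\nu)}=1+1/\nu .
\]
Thus $L$ has order $e^{u^2/2}/u$, so $L/u^2\to\infty$. The last claim follows because $\nu u^2=b^2$ has order $\ell$.

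(2) Apply (F3) on unit intervals for the first two bounds. For the third, apply it on unit squares to $U(s)-U(s')$, whose variance is at most $2$. For an absolute constant $C$, the three failure probabilities are
\[
O\bigl(ue^{-(u/2-C)^2/2}\bigr),\qquad O\bigl(Le^{-(1.01u-C)^2/2}\bigr),\qquad O\bigl(Lue^{-(1.9u-C)^2/4}\bigr).
\]
All tend to $0$ by (1).

(3) For constant $g$, this follows from (F4) and (1). For a step function, remove an interval of length $u=o(L)$ at the start of each step. By stationarity and the first bound in (2), this changes the probability by $o(1)$. The process $U$ is Markov, and the maximal correlation of the Gaussian pair $(U(s),U(s+u))$ is $e^{-u/2}$. So the events on the remaining intervals are asymptotically independent, and the limits multiply. Finally, approximate $g$ from above and below by step functions.
\end{proof}

\paragraph{Proof of Theorem~\ref{main}}

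By passing to subsequences, we may assume $1/\nu\to\lambda\in[0,\infty)$. Fix $x>0$. We will show that
\begin{equation}\label{goal}
P\{S>n_0e^{xL}\}\to\exp(-x^{1+\lambda}).
\end{equation}
Since $L\to\infty$ and the limit is continuous in $x$, constant factors in front of $e^{xL}$ do not matter. Since $L=o(k)$, the theorem then follows from \eqref{tauS}.

We work on the event that $|\chi|\le\sqrt u$ and the conclusions of Lemmas~\ref{plat}, \ref{embed} and \ref{ou}(2) hold. Note that $u=O(\sqrt\ell)$, so $u\ell^{-2}=o(1/u)$. Fix $\delta\in(0,x)$ and define two nonincreasing boundaries on $[0,xL]$:
\[
\psi_\pm(s)=u+\frac{\pm\delta-\lambda\log(\bar s/L)}u,\qquad\bar s=\max(s,\delta L).
\]

(a) \emph{The rate of key updates at the boundaries.} We have
\[
\sqrt\nu\bigl(\psi_\pm(s)+o(1/u)\bigr)=b+\frac{\pm\delta\nu-\log(\bar s/L)+o(\nu)}b .
\]
The shift from $b$ is $O(\nu/b)=O(b/u^2)=o(b)$, so this number lies in $[\ell^{1/4},2\sqrt\ell]$. Within distance $o(b)$ of $b$, the derivative of $-\log\bar\Phi$ is $(1+o(1))b$. Hence, uniformly in $s$,
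\[
k\bar\Phi\bigl(\sqrt\nu(\psi_\pm(s)+o(1/u))\bigr)=\frac{\bar s}2\,e^{\mp\delta\nu(1+o(1))}.
\]
The same formula holds on $[0,xL+1]$, with $\psi_\pm$ given by the same expression.

By Lemma~\ref{plat}, $Z_n=\sqrt\nu\,\alpha_n(1+O(\ell^{-2}))$. We can therefore apply Lemma~\ref{one}(1) at times $n\le\min(S,2n_0e^{xL})$. First,
\begin{equation}\label{fast}
s_n\ge\delta L\ \text{ and }\ \alpha_n\ge\psi_+(s_n)-o(1/u)\quad\Longrightarrow\quad q_n\ge e^{-s_n/2}\ge n^{-1/2}.
\end{equation}
Second, if $|\alpha_n|\le\psi_-(s_n)$, then
\[
-\log q_n\ge\tfrac12\bar s_ne^{\delta\nu/2}\ge\tfrac12s_n+\tfrac14\delta^2\nu L .
\]
Since $\nu L/\ell\to\infty$ and $n_0,d\le k^{O(1)}$, this gives
\begin{equation}\label{slow}
|\alpha_n|\le\psi_-(s_n)\quad\Longrightarrow\quad q_n\le n^{-1/2}(kd)^{-2}.
\end{equation}

(b) \emph{Reaching $\psi_+$ forces an escape.} The process $\exp(\frac14\sum_{j<n}q_j-J_n)$ is a supermartingale, because $E_ne^{-\I_{K_n}}\le e^{-q_n/4}$. So with probability at least $1-1/k$,
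\begin{equation}\label{count}
J_n\ge\tfrac14\sum_{j<n}q_j-\ell\qquad\text{for all }n.
\end{equation}
Suppose that $U(s_*)\ge\psi_+(s_*)$ for some $s_*\in[\delta L,xL]$. Put $n_*=n_0e^{s_*}$, and assume for contradiction that $S>2n_*$.

For $n\in[n_*,(1+\ell^{-7})n_*]$, \eqref{mod} gives $U(s_n)\ge\psi_+(s_n)-O(\ell^{-2})$. Also $|\chi|e^{-s_n/2}=o(1/u)$ and $\hat D_n\ge0$. By \eqref{rep} and \eqref{fast}, $q_n\ge n^{-1/2}$ throughout this interval. Then \eqref{count} gives at least $\frac18\ell^{-7}\sqrt{n_*}-\ell$ key updates by time $2n_*$. Lemma~\ref{plat} allows at most $\ell\sqrt{2n_*/d}$, which is smaller. Hence $S\le2n_*$.

By Lemma~\ref{ou}(3),
\begin{equation}\label{up}
\limsup P\{S>2n_0e^{xL}\}\le\exp\bigl(-e^{-\delta}(x^{1+\lambda}-\delta^{1+\lambda})\bigr).
\end{equation}

(c) \emph{An escape requires $U$ to come close to $\psi_-$.} Let $S'$ be the first $n\le n_0e^{xL}$ with $\alpha_n\ge\psi_-(s_n)$, and let $S'=\infty$ if there is none. We have $\sqrt\nu\,\alpha_S\ge80\sqrt\ell$, whereas $\sqrt\nu\,\psi_-\le2\sqrt\ell$. So $S\le n_0e^{xL}$ implies $S'\le S$. In particular, $S'\le\min(S,N)$ whenever $S'$ is finite.

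Let $J_n^\circ$ count the key updates at times $j<n$ with $q_j\le j^{-1/2}(kd)^{-2}$. Then $EJ_n^\circ=O(\sqrt n\,(kd)^{-2})$. By Markov's inequality on each scale, w.h.p.\ $J_n^\circ\le\sqrt n/d$ for all $n\le N$. These updates contribute $O(d^{-1/2})$ to $\hat D_n$.

Suppose $n=S'<\infty$. We claim that $\hat D_n=o(1/u)$. If $\alpha_j\ge-\psi_-(s_j)$ for all $j<n$, then by \eqref{slow} every earlier key update is counted by $J_n^\circ$, and the claim holds.

Otherwise, let $j<n$ be the last time with $\alpha_j<-\psi_-(s_j)$. We apply \eqref{rep} at time $j$ in two ways. Since $\hat D_j\ge0$, it gives $U(s_j)\le-0.99u$. Since $U(s_j)\ge-1.01u$, it gives $\hat D_j\le0.02u$. By \eqref{slow}, $D_n\le D_j+2+2J_n^\circ$. Hence
\begin{equation}\label{memory}
\hat D_n\le0.02u\,e^{-(s_n-s_j)/2}+O(d^{-1/2}).
\end{equation}
Now \eqref{rep} at time $n$ gives $U(s_n)\ge0.97u$, so $U(s_n)-U(s_j)>1.9u$. By Lemma~\ref{ou}(2), this forces $s_n-s_j>u$. Then \eqref{memory} proves the claim.

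The claim and \eqref{rep} give $U(s_n)>u/2$. So $s_n>u$ by Lemma~\ref{ou}(2), and $|\chi|e^{-s_n/2}=o(1/u)$. Using \eqref{rep} once more, we get $U(s_n)\ge\psi_-(s_n)-\delta/u$. By Lemma~\ref{ou}(3),
\begin{equation}\label{low}
\liminf P\{S>n_0e^{xL}\}\ge\liminf P\{S'=\infty\}\ge\exp\Bigl(-e^{2\delta}(1+\lambda)\int_0^x\max(z,\delta)^\lambda\,dz\Bigr).
\end{equation}

Letting $\delta\to0$ in \eqref{up} and \eqref{low} proves \eqref{goal}. \qed

\paragraph{Proof of Theorem~\ref{thr}}

(1) Consider times $n\le\min(S,N)$ with $J_n=0$. At these times $A_n=A_{n_0}+M_n$, so Lemma~\ref{plat} gives $|Z_n|\le11\sqrt{\bar\nu\ell}=o(\sqrt\ell)$. Thus $n\ne S$, and Lemma~\ref{one}(1) gives $q_n\le\exp(-k^{1-\delta/2})$. By a union bound, w.h.p.\ no key update with so small a $q_n$ occurs in the first $\lceil\exp(k^{1-\delta})\rceil$ steps. Hence $S>n_0+\exp(k^{1-\delta})$ w.h.p.

Conversely, by \eqref{drift}, after $t=\lfloor N/2\rfloor$ steps we have $A_{n_0+t}\ge2^{-k-1}t-O_P(\sqrt t)$. Since $\sqrt t\ge e^k$, this exceeds $\sqrt N$ w.h.p., and so $S\le N$. Both bounds on $\tau$ now follow from \eqref{tauS}.

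(2) By Lemma~\ref{lock}, it suffices to prove that $S=O_P(n_0)$ and that $R_S\le3\sqrt S$ w.h.p.

(a) \emph{The variance of a step.} The probability that $Y_1$ has the largest score among the $Y_j$, and that this score is positive, is monotone in $\xi_1$. So given $H_n>0$, the variable $\gamma_n$ has a monotone density on $[-\epsilon,\epsilon]$. Up to reflection, this is a mixture of uniform densities on intervals $[z,\epsilon]$. Each of these has second moment $(z^2+z\epsilon+\epsilon^2)/3\ge\epsilon^2/4$. Hence $E_n\gamma_n^2\ge\epsilon^2/5$.

(b) \emph{The escape time.} Use the construction of Lemma~\ref{embed} with $T_{n_0}=0$ and with $1/\epsilon$ in place of $\sqrt{d/\nu}$, so that $M_n=\epsilon W(T_n)$. The increments of $T_n$ have conditional mean at least $1/5$ and bounded conditional variance. So for fixed $C\ge1$, w.h.p.\ $T_n\ge(n-2n_0)/5$ for all $n\le8Cn_0$.

Fix $B$, and consider the event that $W(r)\ge B\sqrt r$ for some $r\in[n_0,Cn_0]$. By scaling, its probability does not depend on $n_0$. By the law of the iterated logarithm, it tends to $1$ as $C\to\infty$. On this event choose $n$ with $T_n\le r<T_{n+1}$. Then $n\le7r$ and $|W(r)-W(T_n)|\le1$. Since $A_{n_0}\ge-\kappa\sqrt{n_0}$ w.h.p.,
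\[
A_n\ge-\kappa\sqrt n+\epsilon\bigl(B\sqrt{n/7}-1\bigr).
\]
The ratio $\epsilon/\kappa=\sqrt{3\nu/(16\ell)}$ is bounded away from $0$. So for a large constant $B$, the right side exceeds $20\kappa\sqrt n$. This proves $S=O_P(n_0)$.

(c) \emph{The norm.} Fix $C$. Stop at $S$, at $Cn_0$, or when $R_n^2>9n$, whichever comes first. Uniformly up to this time,
\[
J_n\le2D_n=2(A_n-A_{n_0}-M_n)=O_P(\sqrt{n_0}).
\]
By \eqref{cap}, w.h.p.\ $\Gamma_n\le\ell/\sqrt d$ for all $n\le Cn_0$. So \eqref{R} and Doob's inequality give
\[
R_n^2\le4n+2\sum_{j<n}y_j\ip{V_j}{G_j}+2\sum_{j<n}\I_{K_j}R_j\Gamma_j\le4n+O_P(\kappa n_0)+O_P(n_0\ell/\sqrt d).
\]
W.h.p.\ this is at most $5n$ throughout, so the third stopping rule is not used. Together with (b), this proves (2).

(3) By passing to subsequences, we may assume that (1), (2) or Theorem~\ref{main} applies. The claim is immediate in the first two cases. In the third, $L=k^{\beta(1+o(1))}$. If $\epsilon\ge(1+\delta)\epsilon_c$, then $k^\beta\le\ell^{1/(1+\delta)^2}$, so $L=o(\ell)$. If $\epsilon\le(1-\delta)\epsilon_c$, then $k^\beta\ge\ell^{(1-o(1))/(1-\delta)^2}$, so $L/\ell\to\infty$. Theorem~\ref{main} gives both conclusions. \qed

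\paragraph{Proof of Theorem~\ref{acc}}

We add the index $i$ to the quantities of filter $i$.

(1) Let $x^+$ and $x^-$ have the same non-key patterns, and key patterns $p$ and $-p$. Then
\[
F(x^+)-F(x^-)=\eta\sum_i\bigl(\max\{0,A_{i,n},H_{i,n}\}-\max\{0,-A_{i,n},H_{i,n}\}\bigr).
\]
Both inputs can be classified correctly only if this difference is positive. That requires $A_{i,n}>\max(0,H_{i,n})$ for some $i$. So the accuracy is at most
\[
\tfrac12+\tfrac12\sum_{i:A_{i,n}>0}q_{i,n}.
\]
If $S_i'=\infty$ for every $i$, then by \eqref{slow} each term of the sum is at most $k^{-2}$ up to time $n_0e^{xL}$. Apply \eqref{low} and a union bound over $i$. Then let $\delta\to0$, and use $1-e^{-z}\le z$ and continuity in $x$.

(2) By Lemmas~\ref{lock} and \ref{plat}, w.h.p.\ the following holds if all $S_i\le N$. For $n\ge2\max_iS_i$, every filter has $n/20\le A_{i,n}\le n$ and $R_{i,n}\le3\kappa n$. On any example, a filter with $a_i=y$ then outputs at least $\eta n/20$. A filter with $a_i=-y$ outputs at most $\eta n(\epsilon+6\kappa)=o(\eta n)$. Hence $yF(x)>0$. The probability bound follows from \eqref{goal} and a union bound. \qed

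\subsection*{Proofs for Section 4}

\paragraph{Proof of Theorem~\ref{iso}}

The proof of Theorem~\ref{main} used only regularity. If $Y$ is uniform on the unit sphere of $\mathbb R^d$, then $\varrho=\sqrt{1-\xi^2}$, so $|\varrho-1|\le|\xi|$. Also $P\{|\xi|>\ell/\sqrt d\}\le2e^{-\ell^2/2}$. This background is therefore regular with $\nu=1$, which gives $\beta=1/2$, $c_\nu=\sqrt8$ and $L=\sqrt{8k/\ell}$. Finally, $\log\eta^{-2}=O(\ell)=o(L)$. \qed

\paragraph{Proof of Theorem~\ref{gd}}

By \eqref{step}, the expected update of a filter $w$ is $\eta E_n[\I_{K_n}(p-y_nG_n)]$. Its norm is at most $2\eta q_n$. By Chebyshev's inequality, $|\ip{w^{(0)}}p|\le(\delta d)^{-1/2}$ with probability at least $1-\delta$. We work on this event and put $C=1+\delta^{-1/2}$.

While $\|w-w^{(0)}\|\le d^{-1/2}$, we have $|\ip wp|\le C/\sqrt d$, and the perpendicular component $w_\perp$ has norm at least $1/2$. Recall that $\varrho\ge1/2$ and $|\xi|\le1/2$. So $\ip Yw\ge|\ip wp|$ whenever $\ip\Theta{w_\perp}\ge6C\|w_\perp\|/\sqrt d$. The probability of the latter event tends to $\bar\Phi(6C)>0$. Hence $q_n\le e^{-ck}$ for some $c=c(\delta)>0$.

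Each step therefore has length at most $d^{-1/2}e^{-ck}$. The filter stays within $d^{-1/2}$ of $w^{(0)}$ for all $t\le e^{ck}$, and during this time its angle with $p$ is $\pi/2+o(1)$. \qed

\end{document}
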